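\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\epsilon}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LOT}{\mathrm{LOT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SP}{\mathrm{SP}}

\begin{document}
\title{Envy-Free Pricing in Gravity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study unit-demand envy-free pricing with unlimited supply in \emph{gravity markets}. Items and bidders lie in a metric space, and a valuation decays as a fixed inverse power of the distance, scaled by a bidder multiplier in $[1,h]$ and possibly cut off at a common radius. These markets include every instance of the Neighborhood Model of Fernandes, Ferreira, Franco, and Schouery. We give an $\Oh(\log 2h)$-approximation in every metric space, so the problem is in APX for bounded $h$. The guarantee holds even against the best menu of lotteries, which for general valuations can earn unboundedly more than item prices. For bounded $h$ and no cutoff, we give a randomized efficient polynomial-time approximation scheme in doubling metrics and in planar graphs, where the problem is still strongly NP-hard. Under standard complexity assumptions, the dependence of the ratio on $h$ is nearly optimal, and the scheme extends neither to all metrics nor, in doubling metrics, to a cutoff or to unbounded $h$.

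\keywords{envy-free pricing, unit-demand auctions, lotteries, metric spaces, approximation schemes}
\end{abstract}

\section{Introduction}

A seller who offers many substitutable items competes against himself. A low price on one item brings in new consumers, but it also attracts consumers who would have paid much more for another item. The \emph{unit-demand envy-free pricing problem} of Guruswami et al.~\cite{GHKKKM05} captures this conflict. Each item is in unlimited supply, each bidder buys at most one item, of maximum utility, and the auctioneer sets the prices so as to maximize his profit.

With $n$ bidders, the problem has an $\Oh(\log n)$-approximation, and it is APX-hard even if each bidder values all his items of interest at $1$ or all of them at $2$~\cite{GHKKKM05}. Following Briest~\cite{Briest08}, Chalermsook et al.~\cite{CCKK12} ruled out the ratio $\log^{1-\eps}n$ for every $\eps>0$, unless NP has quasi-polynomial algorithms (see also~\cite{CLN13}). Item prices have an economic limitation as well: a menu of lotteries can earn unboundedly more~\cite{BCKW15,HN19}.

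Positive results therefore need some structure. If the values of a random bidder are independent across items, there is an approximation scheme~\cite{BGPT25}, and lotteries gain only a constant factor~\cite{CMS15,JL26}. The latter also holds under some limited forms of dependence~\cite{CO21,CMS15}. Valuations that come from locations are strongly correlated, and less is known about them. Chen, Ghosh, and Vassilvitskii~\cite{CGV11} solved the case in which each bidder sits at an item and subtracts the travel distance from his value. Chalermsook et al.~\cite{CENS12} gave a quasi-polynomial scheme for bidders who want the cheapest item in a quadrant of the plane. Van Lent, Golak, and Grigoriev~\cite{LGG26} gave an approximation scheme for valuations that decay linearly from one location shared by all bidders.

Our starting point is the work of Fernandes, Ferreira, Franco, and Schouery~\cite{FFFS13}. They looked for a version of the problem that is in APX, and showed that restricting the prices to a geometric series is unlikely to give one. They also designed MIP formulations, and three instance generators on which to test them. In one generator, the \emph{Neighborhood Model}, items and bidders are points in the plane. Bidder $b$ has a multiplier $k_b\in[1,h]$, with $h=3$ in their experiments, and values item $i$ at $1+Mk_b/d(i,b)$ if the distance $d(i,b)$ is at most a radius $r$. These valuations have unbounded range, and a bidder may be interested in any number of items. To our knowledge, no ratio $o(\log n)$ was known for arbitrary placements of the points.

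\subsection{Our Results}

We show that this generator describes a version of the problem that is in APX, and that neither randomness nor the plane is needed for that. A \emph{gravity market} has valuations $a+k_b/d(i,b)^\alpha$ in an arbitrary metric, with $k_b\in[1,h]$ and an optional cutoff radius. In this summary the exponent $\alpha$ is fixed.

Our first result (Theorem~\ref{thm:constant}) is a deterministic polynomial-time algorithm whose item prices earn an $\Omega(1/\log 2h)$ fraction of the profit of the \emph{best menu of lotteries} in every gravity market. The ratio does not depend on the number of items or bidders, on the range of the valuations, or on the metric. The algorithm rounds a small linear program over geometric prices, and it reads only the valuation matrix. For bounded $h$, item prices are thus within a constant factor of the optimal mechanism for a buyer with any finitely supported distribution of locations and multipliers.

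Our second result (Theorem~\ref{thm:scheme}) concerns gravity markets without a cutoff, in metrics of bounded doubling dimension (such as the plane) and in planar graphs. We give a randomized algorithm with expected profit at least $1-\eps$ times that of the best item prices. Its running time is a function of $\eps$, $h$, and the dimension, times a fixed polynomial.

Both results rest on one decomposition (Theorem~\ref{thm:groups}). The bidders can be split into groups, each of which behaves almost as a market for a single item, and one pricing collects a fixed share of the monopoly profits of all these markets together. The decomposition also shows that, without a cutoff, little profit can come from bidders who pay far less than their value. This fails for general valuations, and it is what allows the scheme to round distances.

Finally, Theorem~\ref{thm:hard} shows, under standard complexity assumptions, that the ratio cannot be improved to $\log^{1-\eps}h$ and that none of the three hypotheses of the scheme can simply be dropped. Our constants are large, and we did not try to optimize them.

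Section~\ref{sec:model} gives the definitions, and Sect.~\ref{sec:lp} the linear program. Section~\ref{sec:groups} proves the decomposition and the bound against lotteries. The approximation scheme is in Sect.~\ref{sec:scheme}, the hardness results are in Sect.~\ref{sec:hard}, and Sect.~\ref{sec:final} lists open questions.

\section{Model and Notation}\label{sec:model}

An instance has a set $I$ of items, a set $B$ of $n$ bidders, and a non-negative valuation matrix $v$ indexed by $I\times B$. Let $S_b=\max_i v_{ib}$, which we assume to be positive, and fix a \emph{favorite} item $i_b$ that attains it. Let $V$ be the largest entry of $v$ and $\mu$ the smallest positive one.

\begin{definition}
A \emph{pricing} is a vector $p\in[0,\infty]^I$. The \emph{options} of a bidder are the items and an empty option of value and price $0$. He takes an option that maximizes value minus price, breaking ties toward the higher price. The total payment is $\sol(p)$, and $\OPT=\max_p\sol(p)$.
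\end{definition}

\begin{definition}
A \emph{lottery} is a vector $x\in[0,1]^I$ with $\sum_i x_i\le1$. A \emph{lottery solution} for $A\subseteq B$ gives each $b\in A$ a lottery $x^b$ and a payment $\pi_b\ge0$ so that
\[ \sum_i v_{ib}x^b_i-\pi_b\ \ge\ \max\Big\{0,\ \sum_i v_{ib}x^{b'}_i-\pi_{b'}\Big\}\qquad\text{for all }b,b'\in A. \]
The largest total payment of such a solution is $\LOT(A)$, and $\LOT=\LOT(B)$.
\end{definition}

Clearly $\OPT\le\LOT$ and $\LOT(A)\le\sum_{b\in A}S_b$. A lottery solution can be restricted to any subset of the bidders, so $\LOT(\cdot)$ is subadditive.

\begin{definition}
In a \emph{gravity market}, items and bidders are located at points of a finite metric space $(X,d)$, with no bidder at the point of an item. There are a positive integer $\alpha$, a number $a\ge0$, a radius $r\in(0,\infty]$, and multipliers $k_b\in[1,h]$. With $f_b(x)=a+k_bx^{-\alpha}$, the valuation $v_{ib}$ is $f_b(d(i,b))$ if $d(i,b)\le r$, and $0$ otherwise.
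\end{definition}

The Neighborhood Model has $a=\alpha=1$, once the distances and the radius are divided by $M$. We take all data to be rational or, for Euclidean distances, assume exact arithmetic. We will use twice the inequality
\begin{equation}\label{eq:smooth}
f_b(y+z)\ \ge\ (1+z/y)^{-\alpha}f_b(y)\ \ge\ (1-\alpha z/y)f_b(y)\qquad(y>0,\ z\ge0).
\end{equation}

Until Sect.~\ref{sec:scheme} we need just two properties of these markets. Items far from a bidder's favorite are worth little to him, and items close to it are good substitutes.

\begin{definition}
Fix $\alpha$, and let $H\ge1$ and $\tau\ge0$. An instance is \emph{$(H,\tau)$-coherent} if there is a pseudometric $D$ on $I$ such that, for every bidder $b$ and item $j$, with $\theta=D(i_b,j)\,S_b^{1/\alpha}$,
\begin{description}
\item[\rm(C1)] $v_{jb}\,D(i_b,j)^\alpha\le H$;
\item[\rm(C2)] if $S_b>\tau$ and $\theta\le1/2$, then $v_{jb}\ge(1-\theta)S_b$.
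\end{description}
\end{definition}

\begin{lemma}\label{lem:coherent}
A gravity market is $(H,\tau)$-coherent with $H=(2\alpha)^\alpha h$ and $\tau=2h\mu\le H\mu$. If $r=\infty$, it is $(H,0)$-coherent.
\end{lemma}
\begin{proof}
Let $g(x)=x(1+ax^\alpha)^{-1/\alpha}$, so that $g^{-\alpha}\le f_b\le hg^{-\alpha}$. The function $g$ is increasing and $g(x)/x$ is non-increasing. Hence $g$ is subadditive, and $D(i,j)=\alpha\,g(d(i,j))$ is a pseudometric. Put $y=d(i_b,b)$ and $z=d(i_b,j)$.

The favorite is an item nearest to $b$, so $z\le2d(j,b)$ and $D(i_b,j)\le2\alpha\,g(d(j,b))$. As $v_{jb}\le h\,g(d(j,b))^{-\alpha}$, we get (C1).

From $S_b\ge g(y)^{-\alpha}$ we have $\theta\ge\alpha g(z)/g(y)$. If $\theta\le1/2$, this forces $z<y$, and then $\theta\ge\alpha z/y$. By~\eqref{eq:smooth}, $f_b(d(j,b))\ge(1-\theta)S_b$, which is (C2) when $r=\infty$. If $r$ is finite, then $\mu\ge a+r^{-\alpha}$. So $S_b>2h\mu$ implies $f_b(r)\le h\mu<S_b/2\le f_b(d(j,b))$, and item $j$ is not cut off. \qed
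\end{proof}

\section{An LP Formulation over Geometric Prices}\label{sec:lp}

The relaxations of the five formulations compared in~\cite{FFFS13} are too weak for our purpose. Take one item, and bidders at distances $1,\dots,n$ from it with values $1,1/2,\dots,1/n$. Then $\OPT=1$. In the relaxation of their formulation (I), set the price to $1/2$, serve the first bidder fully, and give each other bidder half of the item for half of his value. This is feasible and has value at least $\frac12\ln n$. By their Theorem~1, the other four relaxations are no better.

We use a program with one variable for each possible \emph{offer}, that is, for each pair of an item and a price.

\begin{definition}
Let $\Pi$ be the set of integer powers of $2$ in $[\mu/8,V]$. A \emph{ladder} is a set $\{t\in\Pi:\log_2t\equiv\sigma\pmod\kappa\}$, where $\sigma$ and $\kappa\ge4$ are integers.
\end{definition}

There are $\Oh(|\Pi|^2)$ ladders, and they include all singletons. For a ladder $P$, the variable $y_{it}$ stands for offering item $i$ at price $t$, and $z_{bt}$ stands for bidder $b$ having an attractive offer at price $t$. The program is
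\begin{alignat}{3}
&\text{maximize}\quad&&\sum_{b\in B}\sum_{t\in P}t\,z_{bt}\notag\\
&\text{subject to}\quad&&z_{bt}\le\sum_{i:\,v_{ib}\ge2t}y_{it},&\qquad&\forall b\in B,\ \forall t\in P,\label{eq:cover}\\
&&&\sum_{t'\in P:\,t'<t}\ \sum_{j:\,v_{jb}\ge t}y_{jt'}\le2,&&\forall b\in B,\ \forall t\in P,\label{eq:pack}\\
&&&0\le y_{it}\le1,\quad0\le z_{bt}\le1,&&\forall i\in I,\ \forall b\in B,\ \forall t\in P.\notag
\end{alignat}
Inequalities~\eqref{eq:pack} limit the cheaper offers that could draw $b$ away. Let $\LP$ be the largest optimal value over all ladders. An optimal pricing need not satisfy~\eqref{eq:pack}, so the program is not a relaxation. It is easy to round, by random thinning as in Balcan and Blum~\cite{BB07}. The main work will be to show that its value is large.

\begin{lemma}\label{lem:round}
For every instance, a pricing $p$ with $\sol(p)\ge\LP/10$ can be found in deterministic polynomial time.
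\end{lemma}
\begin{proof}
Take an optimal solution for the best ladder. Select each offer $(i,t)$ independently with probability $y_{it}/4$. Give each item its lowest selected price, or $\infty$ if it has none. Let $E_{bt}$ be the event that some offer in the sum of~\eqref{eq:cover} is selected and no offer in the sum of~\eqref{eq:pack} is. These two sets of offers are disjoint, so
\[ \Pr[E_{bt}]\ \ge\ (1-e^{-z_{bt}/4})\cdot\tfrac12\ \ge\ 0.11\,z_{bt}. \]
If $E_{bt}$ occurs, some item gives $b$ utility at least $t$, while every item priced below $t$ is worth less than $t$ to him. Hence he pays at least $t$. Consecutive prices of a ladder differ by a factor of at least $16$, so $\sol(p)\ge\frac{15}{16}\sum_{b,t}t\,\mathbf 1[E_{bt}]$. The right side has expectation at least $\LP/10$. Its conditional expectations can be computed exactly, so the offers can be fixed one by one without decreasing it. \qed
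\end{proof}

\section{Decomposition into Single-Item Markets}\label{sec:groups}

From now on, let $K=5\alpha+3+\lceil\log_2H\rceil$. The next theorem uses a hierarchy of nets whose non-branching paths are compressed, a standard tool for metric spaces (see~\cite{HM06}). Each such path turns out to be almost a single-item market. The branching at the start of a path supplies a spare item with which to serve that market.

\begin{theorem}\label{thm:groups}
In an $(H,\tau)$-coherent instance, the bidders with $S_b>\tau$ can be partitioned into groups with the following properties. Each group $A$ has a non-empty set of items $J_A$ and a weight $W_A$, each $b\in A$ has an error $e_b\in[0,S_b]$, and
\begin{description}
\item[\rm(a)] $v_{jb}\ge S_b-e_b$ for $j\in J_A$, and $v_{jb}\le e_b$ for $j\notin J_A$;
\item[\rm(b)] $t\cdot|\{b\in A:S_b\ge t\}|\le3W_A$ for every $t>0$;
\item[\rm(c)] $\sum_{b\in A}e_b\le\sum_{b\in A}\sqrt{e_bS_b}\le18W_A$;
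\item[\rm(d)] $\sum_AW_A\le8K\cdot\LP$.
\end{description}
\end{theorem}
\begin{proof}
Split these bidders into $K$ classes according to $\lfloor\log_2S_b\rfloor\bmod K$. It suffices to partition one non-empty class so that (a)--(c) hold and the weights sum to at most $8\,\LP$.

Let $t_0\ge4V$ be a power of $2$ whose exponent has the residue of the class, and let $t_s=2^{-Ks}t_0$. Each bidder of the class has a \emph{level} $s$, defined by $t_s\le S_b<2t_s$. Let $L$ be the largest level. Put
\[ \rho_s=\tfrac18(2t_s)^{-1/\alpha}\qquad\text{and}\qquad\Lambda=\rho_{s+1}/\rho_s=2^{K/\alpha}\ge32(8H)^{1/\alpha}. \]
All distances in this proof refer to $D$.

\smallskip\noindent\emph{The groups.}
Let $Z_{-1}=I$. For $s=0,\dots,L$, let $Z_s$ be a maximal subset of $Z_{s-1}$ with pairwise distances greater than $\rho_s$. Give each point of $Z_{s-1}$ a nearest point of $Z_s$ as its \emph{parent}, which is within distance $\rho_s$. Following parents, each item has one ancestor in $Z_s$, within distance $\rho_0+\dots+\rho_s\le2\rho_s$. For $x\in Z_s$, the \emph{cell} of $(x,s)$ is the set of items whose ancestor in $Z_s$ is $x$.

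A \emph{chain} is a maximal sequence $(x,s_0),(x,s_0+1),\dots,(x,s_1)$, with $0\le s_0\le s_1\le L$ and $x\in Z_{s_1}$, such that for $s_0<s\le s_1$ the only point of $Z_{s-1}$ with parent $x$ is $x$ itself. The chains partition the pairs $(x,s)$, and all pairs of a chain have the same cell. The group $A$ of the chain consists of the bidders of the class whose level is in $[s_0,s_1]$ and whose favorite is in this cell. Let $J_A$ be the cell. The groups partition the class, and we ignore the empty ones.

Let $n_s$ be the number of bidders of level $s$ in $A$, and let $W_A=\max_st_sn_s$. For $b\in A$ of level $s$, put
\[ m_b=\min\{s-s_0,\ s_1-s\}\qquad\text{and}\qquad e_b=\min\{1,2^{1-m_b}\}\,S_b. \]

\smallskip\noindent\emph{Property {\rm(a)}.}
Let $b\in A$ have level $s$. If $j\in J_A$, then $D(i_b,j)\le4\rho_{s_0}$, so $D(i_b,j)S_b^{1/\alpha}\le\Lambda^{s_0-s}/2$. By (C2),
\begin{equation}\label{eq:inside}
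v_{jb}\ \ge\ (1-\Lambda^{s_0-s}/2)S_b\ \ge\ \max\{S_b/2,\ S_b-e_b\}.
\end{equation}
Now let $j\notin J_A$. We may assume $m_b\ge2$, since otherwise $e_b=S_b$. Let $y$ be the ancestor of $j$ in $Z_{s_1-1}$ and let $x'\ne x$ be its parent. A parent is a nearest point, so
\[ \rho_{s_1}<D(x,x')\le D(x,y)+D(y,x')\le2D(x,y). \]
The ancestor of $i_b$ in $Z_{s_1-1}$ is $x$. Hence $D(i_b,j)\ge\rho_{s_1}/2-4\rho_{s_1-1}\ge\rho_{s_1}/4$, and (C1) gives
\[ v_{jb}\ \le\ 2\cdot32^\alpha H\,t_{s_1}\ \le\ t_{s_1-1}\ =\ 2^{-K(s_1-1-s)}t_s\ \le\ e_b. \]

\smallskip\noindent\emph{Properties {\rm(b)} and {\rm(c)}.}
The number of bidders in $A$ with $S_b\ge t$ is at most
\[ \sum_{s:\,2t_s>t}\frac{W_A}{t_s}\ \le\ \frac{2W_A}{t(1-2^{-K})}\ \le\ \frac{3W_A}t. \]
The values $S_b$ in one level of $A$ sum to at most $2W_A$, and each value of $m_b$ occurs in at most two levels. So $\sum_{b\in A}\sqrt{e_bS_b}\le4W_A\big(1+\sum_{m\ge1}2^{(1-m)/2}\big)\le18W_A$.

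\smallskip\noindent\emph{Property {\rm(d)}.}
We give each chain an \emph{outlet}. If $s_0=0$, the outlet is $x$. Otherwise, by maximality of the chain, $x$ is the parent of some point of $Z_{s_0-1}\setminus Z_{s_0}$, and we take such a point. In both cases the outlet belongs to $J_A$ and is within distance $\rho_{s_0}$ of $x$. Let $s^*$ be a level that attains $W_A$. The offer of the chain is its outlet at price $t_{s^*}/4$, which is a price in $\Pi$.

Fix a parity, and let $P$ be the ladder of all prices $t_s/4\in\Pi$ with $s$ of that parity. For each chain whose $s^*$ has that parity, set $y=1$ on its offer, and set $z_{b,t_{s^*}/4}=1$ for the bidders $b$ of level $s^*$ in its group. Set all other variables to $0$. By~\eqref{eq:inside}, inequalities~\eqref{eq:cover} hold. The objective value is a quarter of the total weight of these chains. It remains to check~\eqref{eq:pack}, for then the two parities together have weight at most $8\,\LP$.

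Take any $b\in B$ and any $t_s/4\in P$. A chain whose offer is counted in~\eqref{eq:pack} has $s^*\ge s+2$. By (C1), its outlet $j$ satisfies
\[ D(i_b,j)\ \le\ (4H/t_s)^{1/\alpha}\ =\ 8(8H)^{1/\alpha}\rho_s\ \le\ \rho_{s+1}/4. \]
If $s_0\le s+1$, the chain contains $(x,s+2)$, and $D(i_b,x)\le\rho_{s+1}/4+\rho_{s+1}\le\rho_{s+2}/2$. At most one point of $Z_{s+2}$ is this close to $i_b$, so there is at most one such chain. If $s_0\ge s+2$, then $j\in Z_{s+1}$, and at most one point of $Z_{s+1}$ is within distance $\rho_{s+1}/4$ of $i_b$. In this case $j$ determines the chain, because $Z_{s_0}$ is the first net that omits $j$, and $x$ is the parent of $j$ in it. Thus at most two offers are counted. \qed
\end{proof}

We can now bound the profit of lotteries. We use the classical fact that, for a single item and any distribution of the buyer's value, no menu of (probability, price) pairs earns more than the best posted price~\cite{Myerson81,RZ83}. The errors are absorbed by discounting the prices, an idea attributed to Nisan (see~\cite{CHK07}).

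\begin{theorem}\label{thm:constant}
For every $(H,\tau)$-coherent instance with $\tau\le H\mu$, the pricing of Lemma~\ref{lem:round} satisfies $\sol(p)\ge\LOT/(6320K)$. In particular, in every gravity market,
\[ \sol(p)\ \le\ \OPT\ \le\ \LOT\ \le\ \Oh(\alpha\log2\alpha+\log h)\cdot\sol(p). \]
\end{theorem}
\begin{proof}
Consider a group $A$ and a lottery solution for it. Let $q_b=\sum_{i\in J_A}x_i^b$, and let $\mathcal M$ consist of $(0,0)$ and the pairs $(q_b,\pi_b)$. By (a), the value of any lottery $x$ to $b\in A$ is within $e_b$ of $S_b\sum_{i\in J_A}x_i$. Hence
\[ S_bq_b-\pi_b\ \ge\ S_bq-\pi-2e_b\qquad\text{for all }(q,\pi)\in\mathcal M. \]
Now sell a single item with the menu $\mathcal M$ at half of its prices. A buyer of value $S_b$ chooses a pair $(q,\pi)$ with $S_bq-\pi/2\ge S_bq_b-\pi_b/2$. Adding the two inequalities shows that he pays $\pi/2\ge\pi_b/2-2e_b$. By the single-item fact and (b), these payments sum to at most $3W_A$. With (c), we obtain
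\[ \LOT(A)\ \le\ 6W_A+4\sum_{b\in A}e_b\ \le\ 78W_A. \]

The bidders in no group have $\mu\le S_b\le H\mu$. Their values $S_b$ lie in at most $K$ intervals $[t,2t)$ with $t$ a power of $2$. For one such interval, offer every item at the only price of the ladder $\{t/4\}$. This shows that the values in the interval sum to at most $8\,\LP$. By subadditivity and (d), $\LOT\le(78\cdot8+8)K\cdot\LP=632K\cdot\LP$. Lemmas~\ref{lem:round} and~\ref{lem:coherent} complete the proof. \qed
\end{proof}

The second consequence of the decomposition is that deep discounts bring little profit.

\begin{theorem}\label{thm:tail}
In an $(H,0)$-coherent instance, for every pricing and every $T\ge1$, the bidders who pay at most $S_b/T$ pay at most $1680K\cdot\OPT/\sqrt T$ in total.
\end{theorem}
\begin{proof}
Fix a group $A$, and let $t$ be the lowest price in $J_A$. Suppose that $b\in A$ pays $\pi_b\le S_b/T$. If he buys outside $J_A$, then $\pi_b\le e_b$ by (a). If he buys in $J_A$, then comparing his item with the cheapest one in $J_A$ gives $0\le\pi_b-t\le e_b$, and moreover $S_b\ge Tt$. So $b$ pays at most $\min\{e_b,S_b/T\}\le\sqrt{e_bS_b/T}$, plus $t$ if $S_b\ge Tt$. By (b) and (c), the total over $A$ is at most $18W_A/\sqrt T+3W_A/T\le21W_A/\sqrt T$. Finally, $\sum_AW_A\le80K\cdot\OPT$ by (d) and Lemma~\ref{lem:round}. \qed
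\end{proof}

No bound of this kind holds for general valuations; see the example after Lemma~\ref{lem:offset}.

\section{An Approximation Scheme}\label{sec:scheme}

A metric has \emph{doubling dimension} at most $k$ if every ball can be covered by $2^k$ balls of half the radius. In this section the metric and the parameters of the market are part of the input.

\begin{theorem}\label{thm:scheme}
Consider gravity markets with $r=\infty$ whose metric has doubling dimension at most $k$, or is the shortest-path metric of a given edge-weighted planar graph. For every $\eps>0$, a randomized algorithm finds a pricing with expected profit at least $(1-\eps)\OPT$. Its running time is a function of $\eps$, $h$, $\alpha$ (and $k$, in the first case) times a fixed polynomial in the input size.
\end{theorem}

Below, a \emph{constant} may depend on these parameters. We use two known facts about both classes of metrics.
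\begin{description}
\item[\rm(F1)] There is $\beta$, depending only on the class, such that for every $\Delta>0$ one can sample in polynomial time a partition of $X$ into parts of diameter at most $\Delta$, in which each ball of radius $\rho$ is split with probability at most $\beta\rho/\Delta$. See~\cite{AGGNT19,KPR93} for planar graphs and~\cite{Filtser19,GKL03} for doubling metrics.
\item[\rm(F2)] For $\xi>0$ and $C\subseteq X$ of diameter at most $\Delta$, one can find in polynomial time an edge-weighted graph that has the points of $C$ among its vertices, in which any $x,y\in C$ are at a distance between $d(x,y)$ and $d(x,y)+\xi\Delta$. Its treewidth is bounded in terms of $\xi$ and the class.
\end{description}
For doubling metrics, (F2) follows by forming a clique on a $(\xi\Delta/4)$-net of $C$ and attaching every other point to its nearest net point. Fox-Epstein, Klein, and Schild~\cite{FKS19} embed a planar graph, in polynomial time, into a graph of treewidth polynomial in $1/\xi$ with additive error $\xi$ times the diameter. We apply this, with $\xi/4$, to the subgraph induced by a ball of radius $2\Delta$ around a point of $C$. That subgraph has diameter at most $4\Delta$ and preserves the distances within $C$.

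The algorithm separates the bidders into bands by shifting~\cite{Baker94}. It then partitions the space at random and sets aside the bidders who are badly cut, an idea used for clustering in~\cite{CFS21}. For the others it replaces the valuations by simpler ones, which Theorem~\ref{thm:tail} and the next lemma make affordable. The lemma is the price rounding argument of~\cite{CHK07,FFFS13}, with the valuations perturbed as well.

\begin{lemma}\label{lem:perturb}
Let $0<\eps\le1/8$. Suppose that a bidder with valuation vector $u$ pays $\pi$ under a pricing $p$. If $\|u'-u\|_\infty\le\eps^2\pi/2$ and $(1-\eps-\eps^2)p\le p'\le(1-\eps)p$, then a bidder with valuation vector $u'$ pays at least $(1-4\eps)\pi$ under $p'$.
\end{lemma}
\begin{proof}
Let $i$ and $j$ be the options chosen in the two situations. Adding $u_i-p_i\ge u_j-p_j$ and $u'_j-p'_j\ge u'_i-p'_i$, we get
\[ (\eps+\eps^2)p_j\ \ge\ p_j-p'_j\ \ge\ p_i-p'_i-\eps^2\pi\ \ge\ (\eps-\eps^2)\pi. \]
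So $p_j\ge(1-2\eps)\pi$ and $p'_j\ge(1-2\eps)^2\pi$. \qed
\end{proof}

The rest of the section proves Theorem~\ref{thm:scheme}. Assume that $1/\eps\ge8$ is an integer. Take $H$ from Lemma~\ref{lem:coherent}, and define the constants
\[ T=\Big(\frac{1680K}\eps\Big)^2,\quad\delta=\frac{\eps^2}{4T},\quad N=\frac2\eps,\quad
\gamma=\Big\lceil\frac{4\alpha}\delta+\frac{2\beta}\eps\Big(\frac h\delta\Big)^{1/\alpha}\Big\rceil,\quad\Gamma=\gamma^\alpha. \]
Let $Q$ consist of $\infty$ and the integer powers of $1+\eps^2$ in $[\mu/2,V]$.

\subsection{Bands and Parts}

Choose $\sigma\in\{0,\dots,N-1\}$ uniformly at random. For integer $s$, let $\Theta_s=\Gamma^{Ns+\sigma}$ and $\Delta_s=\Theta_{s-1}^{-1/\alpha}$, so that $\Delta_s/\Delta_{s+1}=\gamma^N$. Bidder $b$ is in \emph{band} $s$ if
\[ \Gamma\,\Theta_{s-1}\ \le\ S_b\ <\ \Theta_s/\Gamma. \]
He is in no band with probability $2/N=\eps$. Shift the indices so that the non-empty bands are among $1,\dots,L$, where $L$ is polynomial in the input size.

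Let $\mathcal C_0=\{X\}$. For $s=1,\dots,L+1$, let $\mathcal C_s$ be the common refinement of $\mathcal C_{s-1}$ and a new partition from (F1) with diameter $\Delta_s$. The \emph{children} of $C\in\mathcal C_s$ are the parts of $\mathcal C_{s+1}$ inside it. Fix one point of each child as its \emph{center}.

A bidder $b$ of band $s$ is \emph{kept} if the ball of radius $\rho_b=(h/(\delta S_b))^{1/\alpha}$ around him lies in one part of $\mathcal C_s$. Since $\rho_b\le(h/\delta)^{1/\alpha}\Delta_s/\gamma$, this fails with probability at most $\sum_{s'\le s}\beta\rho_b/\Delta_{s'}\le2\beta\rho_b/\Delta_s\le\eps$. Altogether, each bidder is kept with probability at least $1-2\eps$.

For $C\in\mathcal C_s$ with $1\le s\le L$, take the graph of (F2) with $\xi=\gamma^{-N}$. Compute a tree decomposition of it with constant width and logarithmic depth~\cite{BH98}. Join every two vertices of a bag by an edge whose length is their distance. A shortest path meets, in order, the separators along the tree path between the bags of its ends. Hence every distance is now attained by a path of at most $\ell$ edges, where $\ell$ is logarithmic in the size of the graph. Round each edge length up to a positive multiple of the \emph{unit} $\Delta_{s+1}/\ell$. Call the resulting graph $G_C$ and its metric $d_C$. On $C$ we have $d\le d_C\le d+2\Delta_{s+1}$.

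\subsection{A Simpler Objective}

Let $b$ be a kept bidder of band $s$, located in $C\in\mathcal C_s$. Define
\[ w_{ib}=\begin{cases}f_b\big(d_C(b,c)+\Delta_{s+1}\big)&\text{if $i$ is in a child of $C$ with center $c$,}\\ a&\text{if $i$ is not in $C$.}\end{cases} \]
We claim that $v_{ib}-\delta S_b\le w_{ib}\le v_{ib}$. If $i$ is not in $C$, this follows from $d(i,b)>\rho_b$. Otherwise, the argument of $f_b$ lies between $d(i,b)$ and $d(i,b)+4\Delta_{s+1}$. From $d(i,b)^{-\alpha}\le S_b<\Theta_s/\Gamma$ we get $d(i,b)>\gamma\Delta_{s+1}$. The claim now follows from~\eqref{eq:smooth} and $4\alpha/\gamma\le\delta$.

We also let $b$ disregard very low prices. For a pricing $p$, let $u^p_{ib}=w_{ib}+p_i$ if $p_i<\Theta_{s-1}$, and $u^p_{ib}=w_{ib}$ otherwise. As $\Theta_{s-1}\le S_b/\Gamma\le\delta S_b$,
\begin{equation}\label{eq:close}
|u^p_{ib}-v_{ib}|\ \le\ \delta S_b\ =\ \frac{\eps^2}2\cdot\frac{S_b}{2T}\qquad\text{for every item }i.
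\end{equation}
The \emph{reward} of $b$ is the payment under $p$ of a bidder with valuations $u^p_{ib}$, provided that it is at least $S_b/(2T)$. Otherwise the reward is $0$. Let $\Phi(p)$ be the total reward of the kept bidders. The algorithm finds $\hat p\in Q^I$ that maximizes $\Phi$, and outputs $(1-\eps)\hat p$.

\begin{lemma}\label{lem:quality}
The expected profit of the output is at least $(1-11\eps)\OPT$.
\end{lemma}
\begin{proof}
By~\eqref{eq:close}, Lemma~\ref{lem:perturb} applies to each bidder with a positive reward. Therefore $\sol((1-\eps)\hat p)\ge(1-4\eps)\Phi(\hat p)$.

Let $p^*$ be an optimal pricing. All valuations are at least $\mu$, since $r=\infty$. If the lowest price were below $\mu$, raising all prices equally until it reaches $\mu$ would change no choice. Prices above $V$ can be replaced by $\infty$. So we may assume that the finite prices of $p^*$ are in $[\mu,V]$. Round $(1-\eps)p^*$ down to $p'\in Q^I$; then $p'\ge(1-\eps-\eps^2)p^*$.

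By Theorem~\ref{thm:tail}, the bidders whose payment $\pi_b$ under $p^*$ exceeds $S_b/T$ pay at least $(1-\eps)\OPT$ in total. If such a bidder is kept, then by~\eqref{eq:close} and Lemma~\ref{lem:perturb} his payment under $p'$ with valuations $u^{p'}_{ib}$ is at least $(1-4\eps)\pi_b\ge S_b/(2T)$. It thus counts as his reward. Hence the expectation of $\Phi(\hat p)$ is at least $(1-4\eps)(1-2\eps)(1-\eps)\OPT$. \qed
\end{proof}

\subsection{The Dynamic Program}

\begin{lemma}\label{lem:dp}
A maximizer of $\Phi$ over $Q^I$ can be found in time bounded by a constant times a fixed polynomial in the input size.
\end{lemma}
\begin{proof}
We try each value $p_0\in Q$ for the lowest price of the whole pricing. In band $s$, the \emph{label} of a price $t$ is $0$ if $t<\Theta_{s-1}$, is $t$ if $\Theta_{s-1}\le t<\Theta_s$, and is $\infty$ otherwise. The prices in $Q$ have a constant number of labels. For $C\in\mathcal C_s$, give the center of each child the label of the lowest price in that child ($\infty$ if the child has no item).

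We claim that, given $p_0$, the reward of a kept bidder $b$ of band $s$ in $C$ depends only on his distance in $G_C$ to the nearest center of each finite label. He cannot afford an item of label $\infty$. His utility for any other item $i$ is $w_{ib}$ minus its label, and a purchase of label $0$ has reward $0$. All items of a child have the same value $w_{ib}$, so only the lowest label of each child matters. Among children with equal labels, only a nearest one matters. Finally, the items outside $C$ can be replaced by a single option of value $a$ and price $p_0$. This is clear if one of them has price $p_0$. If none has, then an item of $C$ has price $p_0$ and value greater than $a$, so neither they nor the new option would be chosen. This proves the claim, and we evaluate the rewards by this rule from now on.

For $C\in\mathcal C_s$ and $t\in Q$ with $t\ge p_0$, consider the pricings of the items of $C$ whose lowest price is $t$. Let $F(C,t)$ be the largest total reward, over these pricings, of the kept bidders in $C$ whose band is at least $s$. Let it be $-\infty$ if there is no such pricing. We want $F(X,p_0)$. For $s=L+1$ there are no bidders to count.

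For $s\le L$, we must choose a lowest price $t_{C'}\ge t$ for each child $C'$, with equality for some child. The objective is $\sum_{C'}F(C',t_{C'})$ plus the rewards of band $s$ in $C$. Try each child as the one with equality. For every other child and every label, retain only the best admissible $t_{C'}$ with that label. What remains is to label the centers, with a known gain for each center and label, and with rewards that depend on the distances to the labels. For $s=0$ there are no such rewards and the choice is immediate.

For $s\ge1$ we use the tree decomposition of $G_C$. Points of $C$ are at most $(\gamma^N+2)\ell$ units apart, so we truncate distances at one unit more than that. For a finite label, the truncated distance of a vertex $x$ to the label is $0$ if $x$ carries the label. Otherwise it is the truncated minimum, over the edges $xy$, of the length of $xy$ plus the truncated distance of $y$. These equations have a unique solution, because the lengths are positive. The state of a bag records, for each of its vertices, its label if it is a center, its truncated distance to each finite label, and one bit per label telling whether an edge attaining the minimum has been seen. The inequalities are checked at each edge. When a vertex leaves the bags, we check that its minima were attained, and we collect its gain and the rewards of the bidders located at it.

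A bag has at most $(c\ell)^c$ states for a constant $c$. Since $\ell$ is logarithmic, this is at most a constant times the size of $G_C$. The numbers of parts, of children, and of choices of $p_0$ and $t$ are each bounded by a constant times a fixed polynomial. \qed
\end{proof}

Lemmas~\ref{lem:quality} and~\ref{lem:dp} prove Theorem~\ref{thm:scheme}, after rescaling $\eps$.

\section{Hardness of Gravity Markets}\label{sec:hard}

The next theorem shows the role of each of our hypotheses. Its proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
The following hold for gravity markets with $a=0$ and $\alpha=1$.
\begin{description}
\item[\rm(i)] With $r=\infty$ and $h=1$, the problem is APX-hard in general metrics and strongly NP-hard in planar graphs. With $r=\infty$ and $h=2$, it is strongly NP-hard in the plane with the $\ell_1$ norm.
\item[\rm(ii)] With finite $r$ and $h=2$, it is APX-hard in metrics of bounded doubling dimension.
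\item[\rm(iii)] With $r=\infty$ and unbounded $h$, it has no $\Oh(\log^{1-\eps}h)$-approximation in general metrics for any $\eps\in(0,1)$, unless NP has quasi-polynomial algorithms.
\item[\rm(iv)] With $r=\infty$ and unbounded $h$, if it has a polynomial-time approximation scheme in every fixed doubling dimension, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{n^\eta})$ for every $\eta>0$.
\end{description}
\end{theorem}

The reductions apply to randomized algorithms too, with the corresponding randomized classes.

\section{Final Remarks}\label{sec:final}

We showed that envy-free pricing is in APX when valuations decay as a fixed power of the distance and the multipliers are bounded, whatever the metric. In these markets lotteries gain only a constant factor over item prices. Without a cutoff, there is also an approximation scheme in doubling metrics and in planar graphs.

For the Neighborhood Model, Theorem~\ref{thm:constant} covers every placement of the points and every radius, whereas Theorem~\ref{thm:scheme} needs a radius that cuts off no pair. We do not know whether there is an approximation scheme in the Euclidean plane with an arbitrary radius. By Theorem~\ref{thm:hard}(ii), it would have to use more than the doubling property. We also leave open whether the constant factor survives limited supply, or arbitrary quality multipliers on the items.

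\appendix
\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $\SP(v)=\max_tt\cdot|\{b:S_b\ge t\}|$ be the best profit from giving all items the same price. Parts (iii) and (iv) use the following lemma.

\begin{lemma}\label{lem:offset}
Suppose that $v$ has an item that every bidder values at $0$. Let $v'_{ib}=v_{ib}+c_b$, where $c_b\ge0$. Then $\OPT(v)\le\OPT(v')$. Also, from any pricing $p'$ one can compute a pricing $p$ with $\sol_v(p)\ge\sol_{v'}(p')-\SP(v')$.
\end{lemma}
\begin{proof}
At price $0$, the worthless item plays in $v'$ the role of the empty option in $v$. This gives the first claim. For the second, let $t$ be the lowest price of $p'$, which we may assume finite, and let $p_i=p'_i-t$. If $b$ buys $i$ under $(v',p')$, then $i$ maximizes $v_{ib}-p_i$. This maximum is non-negative, because some price of $p$ is $0$. So the payment of $b$ drops by at most $t$. Each such buyer values some item at least $t$ in $v'$, so the total drop is at most $\SP(v')$. \qed
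\end{proof}

The lemma also gives the example promised after Theorem~\ref{thm:tail}. For $l=1,\dots,L$, take $2^{L-l}$ bidders who value only item $l$, at $2^l$, and let $c_b=T2^l$ for them. Add a worthless item at price $0$. In $v'$, the prices $p_l=2^l$ earn $L2^L$, and every bidder pays less than $1/T$ of his value. Yet $\OPT(v')\le(L+2T+2)2^L$, so this pricing is almost optimal for large $L$.

\paragraph{Part {\rm(i)}.}
We adapt the vertex cover reduction of~\cite{GHKKKM05}. Let $(I,E)$ be a graph with vertex cover number $\nu$. Suppose that each vertex has one bidder who values it at $4$ and every other item at most $2$. Suppose that each edge has two bidders who value its ends at $2$ and every other item at most $1$. We claim that
\[ \OPT=4|I|+4|E|-2\nu. \]
Pricing a minimum cover at $2$ and the other items at $4$ attains this value. Conversely, given a pricing, let $Y$ be the set of items priced at most $2$, and let $m$ be the number of edges with no end in $Y$. The bidder of a vertex in $Y$ pays at most $2$, and each bidder of one of these $m$ edges pays at most $1$. So the profit is at most $4|I|+4|E|-2(|Y|+m)$, and $|Y|+m\ge\nu$.

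To realize such valuations with $h=1$, give each edge length $1$ and place its two bidders at its midpoint. Attach the bidder of each vertex by a pendant edge of length $1/4$. Vertex cover is APX-hard in cubic graphs~\cite{AK00}, where $|I|$ and $|E|$ are $\Oh(\nu)$. This gives APX-hardness. The construction preserves planarity, and vertex cover is NP-hard in planar graphs of maximum degree three~\cite{GJ77}. This gives strong NP-hardness in planar graphs.

For the plane, draw such a planar graph on a grid of polynomial size~\cite{Valiant81}, and scale the drawing by $10$. Put an item at each integer point of the drawing, except for the midpoint of one scaled grid segment on each edge. Joining consecutive items gives a graph with edges of length $1$ and $2$, in which each original edge is subdivided an even number of times. Its vertex cover number exceeds the original one by half the number of new vertices. Put the two bidders of each edge at its midpoint, with multiplier equal to its length. Every item other than its ends is at distance at least $3/2$ from them for a short edge, and at least $2$ for a long edge. Put the bidder of vertex $x$ at $x+(1/4,0)$, with multiplier $1$. Every other item is at distance at least $3/4$ from him. So the valuations have the required form.

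\paragraph{Part {\rm(ii)}.}
Take an APX-hard instance of~\cite{GHKKKM05}, in which bidder $b$ has value $k_b\in\{1,2\}$ for each of his items of interest. Let $\zeta=1/(|I|+|B|)$. Place the items on one line and the bidders on another, both with spacing $\zeta$. Let $d(i,b)=1$ if $b$ is interested in $i$, and $d(i,b)=1+\zeta$ otherwise. Distances within a line are in $[\zeta,1]$ and distances across are in $[1,1+\zeta]$, so $d$ is a metric. It is a union of two line metrics, so its doubling dimension is bounded. With $r=1$ we recover the given valuations.

\paragraph{Part {\rm(iii)}.}
Take an arbitrary instance. Delete the bidders with $S_b<V/(2n)$, which loses at most $V/2\le\OPT/2$. Scale so that every $S_b$ is in $[1,2n]$, add a worthless item, and call the result $v$. Apply Lemma~\ref{lem:offset} with $c_b=S_b$. Let $k_b=S_b$ and $d(i,b)=S_b/v'_{ib}$, and let all other distances be $1$. All distances between distinct points are in $[1/2,1]$, so $v'$ is a gravity market with $h=2n$. Since $\SP(v')=2\,\SP(v)$, a $\rho$-approximation for $v'$ yields a pricing $p$ with $\sol_v(p)+2\,\SP(v)\ge\OPT(v)/\rho$. The better of $p$ and the best single price is then a $6\rho$-approximation for the original instance. The claim follows from the hardness result of~\cite{CCKK12} quoted in the introduction.

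\paragraph{Part {\rm(iv)}.}
Let $v$ be an instance as in part (ii), with $m=|I|+|B|$. Then $\OPT(v)\ge|B|$, and it is NP-hard to estimate $\OPT(v)$ within some constant factor greater than $1$. Fix integers $k\ge2$ and $1/\eps\ge1$, and put
\[ q=\big\lceil(8m/\eps)^{1/(k-1)}\big\rceil,\qquad\zeta=\frac1{2q},\qquad L=\frac{8q}\eps. \]
Form the disjoint union of $L$ copies of $v$, and add a worthless item. In copy $l$, multiply the valuations by $\zeta2^l$ and repeat each bidder $2^{L-l}$ times. This union has optimal profit $\zeta L2^L\OPT(v)=(4/\eps)2^L\OPT(v)$. Apply Lemma~\ref{lem:offset} to it, with $c_b=2^l$ in copy $l$. In the resulting instance $v'$, the bidders of copy $l$ have values at most $2^{l+1}$, so $\SP(v')\le4\cdot2^L|B|$. Therefore
\[ \OPT(v)\ \le\ \frac{\OPT(v')}{(4/\eps)2^L}\ \le\ (1+\eps)\OPT(v). \]

It remains to realize $v'$ as a gravity market. Take two copies of the grid $\{0,1/q,\dots,1\}^k$ with the $\ell_\infty$ norm. Each has more than $q^k\ge Lm$ points. Place the items at distinct points of the first grid. Place the bidders in the second grid, with only the repetitions of one bidder sharing a point. Let $k_b=2^l$ in copy $l$, and let $d(i,b)=k_b/v'_{ib}$. Distances across the grids are in $[1-1/q,1]$, distances between distinct points of a grid are in $[1/q,1]$, and $q\ge2$. So $d$ is a metric on the occupied points, of doubling dimension $\Oh(k)$.

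The market has size $2^{\Oh(m^{1/(k-1)})}$. An approximation scheme in this dimension would estimate $\OPT(v)$ within a factor $1+\Oh(\eps)$ in time $2^{\Oh(m^{1/(k-1)})}$. Taking $\eps$ small and $k$ arbitrarily large proves the claim. \qed

\end{document}
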